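# Exact Minimization of Sign Errors in One-bit Compressive Sensing: Fast Search and Hard Certification

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ideal decoder for noisy one-bit compressive sensing returns an $s$-sparse vector that contradicts as few of the $m$ observed signs as possible. This problem is NP-hard, and the known exact algorithms need $m^{\Theta(s)}$ operations even when the support is given. We prove that, for Gaussian measurements with noise and random sign flips, a multiscale search returns an exact global minimizer on a given support in $2^{O(s)}m\log^4 m$ operations, with any prescribed probability below one. If the nonzero entries of the signal are not too small, an unknown support in dimension $n$ adds only $O(mn)$ operations. The proof rests on a new isolation theorem: at every resolution, only $2^{O(s)}$ points are nearly optimal in expectation. We also prove that, on the same data with positive noise variance, certifying optimality takes time $m^{\Omega(s/\log s)}$ if learning with errors is exponentially hard. Under that assumption, the global minimizer is much easier to find than to verify.

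## I. Introduction

One-bit compressive sensing (CS) [1] estimates a sparse unit vector $\mathbf x^{\rm true}\in\mathbb R^n$ from the signs of $m$ linear measurements. With noise $\boldsymbol\varepsilon$ before quantization and sign flips $\mathbf h\in\{\pm1\}^m$ after it, the observation is
$$\mathbf c={\rm Diag}(\mathbf h)\,{\rm sgn}(\Phi\mathbf x^{\rm true}+\boldsymbol\varepsilon).\tag{1}$$
Let $A:={\rm Diag}(\mathbf c)\Phi$ have rows $\mathbf a_1,\dots,\mathbf a_m$. The ideal decoder solves
$$\min_{\mathbf x\ne0}\ L(\mathbf x):=\#\{i:\langle\mathbf a_i,\mathbf x\rangle\le0\},\qquad\text{s.t. }\|\mathbf x\|_0\le s.\tag{2}$$
We write $k_*$ for its optimal value. Zhou, Luo, Xiu and Li [2] introduced the double-sparsity model, which after rescaling reads
$$\min_{\mathbf x,\mathbf y}\ \|A\mathbf x+\mathbf y-\mathbf 1\|^2+\eta\|\mathbf x\|^2,\qquad\text{s.t. }\|\mathbf x\|_0\le s,\ \ \|\mathbf y_+\|_0\le k.\tag{3}$$
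For $\eta=0$, the value of (3) is zero exactly when $k\ge k_*$, and a rescaled solution of (2) then solves (3).

The work [2] computes local minimizers of (3) and gives a sufficient test for one of them to be global. Its good results on random data raise two questions that worst-case hardness does not answer. Can a global minimizer be found quickly on such data? Can its optimality be checked?

We answer both questions for (2) in the **Gaussian model**. Here the entries of $\Phi$ are $\mathcal N(0,1)$, those of $\boldsymbol\varepsilon$ are $\mathcal N(0,\varrho^2)$, $\mathbb P(h_i=-1)=r\le1/2$, and all these variables are independent. We assume $\varrho+r>0$. This is the first test model of [2], with independent flips.

### A. Related work

**a) Surrogates.** Convex programs [3] and thresholding methods [4]–[6] have strong estimation guarantees, but they do not solve (2). Chen and Yuan [6] use (2) as an ideal benchmark that is typically infeasible to compute. The methods of [2], [7], [8] model the flips explicitly, but are not guaranteed to reach a global optimum.

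**b) Exact methods.** For $n=s$, problem (2) defines Manski's maximum score estimator [9]. It is also 0–1 loss minimization over homogeneous halfspaces. It is NP-hard, and it is solvable in $O(m^{s-1}\log m)$ time for fixed $s$ [10]. Conditional lower bounds show that the worst-case exponent must grow linearly with $s$ [11]. Methods for few violated constraints [12] do not help here, because $k_*$ is proportional to $m$. In practice one uses mixed-integer programming [13].

**c) Random instances.** For $\varrho>0$ and fixed $s$, the minimizer lies about $m^{-1/3}$ from the signal [14]. About $m^{2/3}$ hyperplanes cross that neighbourhood, so enumerating its cells still costs $m^{\Theta(s)}$. Random data are known to isolate optima in other problems [15], [16]. Our search follows the idea of optimistic optimization, which Grill, Valko and Munos [17] analysed for one-dimensional Brownian motion. We know of no earlier exact algorithm for (2) with $\varrho>0$ whose exponent of $m$ is independent of $s$.

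**d) Hardness.** Agnostic learning of Gaussian halfspaces is hard under the learning with errors (LWE) assumption [18]–[20], by way of continuous LWE [21], [22]. Those results concern adversarial labels, which are shown to be indistinguishable from pure noise. In contrast, near-optimality can be certified efficiently when every flip probability is bounded away from $1/2$ [23]. Our reduction combines periodic planting from these works, quiet planting [24], and the dimension–modulus trade-off [25].

### B. Our contributions

i. **An isolation theorem at all scales.** On a grid of mesh $\delta$, the natural random fluctuation of $L$ between neighbours is $\sqrt{m\delta s}$. We show that the expected number of grid points within that amount of the global minimum is $2^{O(s)}$, uniformly in $m$ and $\delta\ge s/m$. See Theorem 3.1.

ii. **Exact minimization in time nearly linear in $m$.** A beam search over these grids solves (2) exactly in $2^{O(s)}m\log^4m+O(mn)$ operations. See Theorems 4.1 and 4.2.

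iii. **Hardness of certification.** Under exponential hardness of LWE, any method that proves a lower bound within $m^{1-\theta}$ of $k_*$ needs time $m^{\Omega(s/\log s)}$. This covers branch-and-bound, convex relaxations and sufficient optimality tests. The bound extends to (3) with small $\eta$. See Theorem 5.1.

### C. Organization

Section II fixes the assumptions and the grids. Section III studies nearly optimal points. Section IV presents and analyses the algorithm. Section V treats certification, and Section VI concludes. All proofs are in the appendices.

## II. Preliminaries

We take $n=s\ge2$ and $m\ge2s$, except in Theorem 4.2 and Remark 4.1. The angle between nonzero vectors is $\angle(\mathbf u,\mathbf v)$, and $A_I$ consists of the rows indexed by $I$. For a generic row $\mathbf a$, define the risk and the gap by
$$\ell(\mathbf x):=\mathbb P(\langle\mathbf a,\mathbf x\rangle\le0),\qquad g(\mathbf x):=L(\mathbf x)-k_*.$$
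Replacing one row of $A$ changes $g(\mathbf x)$ by at most $2$.

We use the Vapnik–Chervonenkis (VC) inequality [26]. For $F$ independent samples and a class of VC dimension $d$, with probability at least $1-\alpha$, every empirical frequency is within $O(\sqrt{(d+\log(1/\alpha))/F})$ of its probability. Homogeneous halfspaces in $\mathbb R^s$ have $d=s$. Those with $s$-sparse normals in $\mathbb R^n$ have $d=O(s\log(en))$.

### A. Distribution of the rows

**Assumption 2.1.** The rows are i.i.d. There are a unit vector $\mathbf x^\circ$ and constants $\mu\in(0,1]$ and $B\ge1$ for which the following hold, where $t(\mathbf x):=\angle(\mathbf x,\mathbf x^\circ)$.

- **(A1)** The density of $\mathbf a$ with respect to $\mathcal N(0,I)$ is at most $2$ everywhere. It is at least $\mu$ on the slab $|\langle\mathbf a,\mathbf x^\circ\rangle|\le5$.
- **(A2)** For some nondecreasing $\kappa\ge0$ with $\kappa(2t)\le B\kappa(t)$,
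$$\ell(\mathbf v)-\ell(\mathbf x^\circ)\ge \frac{t(\mathbf v)\,\kappa(t(\mathbf v))}{B},\qquad|\ell(\mathbf u)-\ell(\mathbf v)|\le B\,\angle(\mathbf u,\mathbf v)\,\kappa\big(\max\{t(\mathbf u),t(\mathbf v)\}\big).$$

In Sections II–IV and their proofs, $C,C_0,C_1,\dots$ depend only on $\mu$ and $B$. The value of $C$ may change from line to line.

**Lemma 2.1.** *The Gaussian model satisfies Assumption 2.1 with $\mathbf x^\circ=\mathbf x^{\rm true}$, $B=80$, and*
$$\mu=2r+2(1-2r)\,\mathbb P(\varepsilon_1>5),\qquad\kappa(t)=\frac{(1-2r)\,t}{t+\varrho},\qquad\kappa(0)=0.$$

Condition (A2) also covers signs that are pure noise, with $\kappa\equiv0$. It covers any twice continuously differentiable risk with a unique nondegenerate minimum on the sphere, with $\kappa(t)=t$. The latter is the usual setting of the maximum score estimator.

**Lemma 2.2.** *Assume (A1) and let $\mathbf v$ be a unit vector.*

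1. *We have $\ell(\mathbf v)\ge\mu/3$. A row gives different signs to $\mathbf u$ and $\mathbf v$ with probability at most $\angle(\mathbf u,\mathbf v)$.*
2. *Let $0<R\le1$, $G:=\{\mathbf a:0<\langle\mathbf a,\mathbf v\rangle\le R\}$ and $c_0:=\mu/250$. Then $c_0R\le\mathbb P(G)\le R$. Moreover, $\mathbb P(\mathbf a\in G,\ \langle\mathbf a,\mathbf x\rangle\le0)\ge c_0R$ whenever $\angle(\mathbf x,\mathbf v)\ge R$.*
3. *If $1\le|I|=k<s$, then $\mathbb P({\rm dist}(\mathbf v,\ker A_I)\le\delta)\le(4e\delta^2s/k)^{k/2}$.*

### B. Grids

Let $J:=\lfloor\log_2(m/s)\rfloor$. For $1\le j\le J$ put
$$\delta_j:=2^{-j},\qquad\sigma_j:=\sqrt{m\delta_js},\qquad V_j:=\Big\{\mathbf v\in\tfrac{\delta_j}{\sqrt s}\mathbb Z^s:\ \big|\|\mathbf v\|-1\big|\le\tfrac{\delta_j}2\Big\}.$$
Then $s\le m\delta_J<2s$ and $\sigma_j\ge s$.

Let $\Pi_j\mathbf x\in V_j$ be the coordinatewise rounding of $\mathbf x/\|\mathbf x\|$ to this lattice. The rounding error is at most $\delta_j/2$. Hence $\angle(\mathbf x,\Pi_j\mathbf x)\le\delta_j$, and $\|\mathbf v-\Pi_j\mathbf v\|\le\delta_j$ for $\mathbf v\in V_{j+1}$. Comparing the volume of the lattice cubes with that of a ball of radius $2R$ gives
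$$\#\{\mathbf v\in V_j:\angle(\mathbf v,\mathbf x)\le R\}\le(9R/\delta_j)^s\qquad(R\ge\delta_j).\tag{4}$$

For $\mathbf v\in V_J$, let $\mathbf x_{\mathbf v,I}$ be the orthogonal projection of $\mathbf v$ onto $\ker A_I$, and set
$$\mathcal I(\mathbf v):=\{I\subseteq[m]:\ |I|<s,\ \|\mathbf v-\mathbf x_{\mathbf v,I}\|\le\delta_J/2\}.$$
This family contains $\emptyset$ and is closed under taking subsets.

## III. Nearly Optimal Points

Whether a point is nearly optimal depends on all the data. The first lemma separates such a global quantity from a local one, at a purely multiplicative cost.

**Lemma 3.1.** *Let $0<\gamma\le1$. Let $w(A)>0$ be bounded and change by a factor of at most $e^{2\gamma}$ when one row is replaced. Then every bounded function $f\ge0$ of one row satisfies*
$$\mathbb E\Big[w\prod_{i=1}^mf(\mathbf a_i)\Big]\le\big(\mathbb Ef+7\gamma\,\mathbb E|f-1|\big)^m\,\mathbb Ew.$$
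*Also, $\mathbb E[w\mid A_I]\le e^{2\gamma|I|}\,\mathbb Ew$.*

**Theorem 3.1 (Isolation).** *Assume (A1). For every $j\le J$ and $\lambda\ge1$,*
$$\mathbb E\,\#\{\mathbf v\in V_j:g(\mathbf v)\le\lambda\sigma_j\}\le(C\lambda^2)^s,\qquad Z_j(\lambda):=\sum_{\mathbf v\in V_j}\mathbb E\,e^{-s\,g(\mathbf v)/(\lambda\sigma_j)}\le(C\lambda^2)^s.$$

These bounds do not involve $m$, although $V_J$ has $(m/s)^{\Theta(s)}$ points.

**Remark 3.1.** The idea is to take a nearly optimal $\mathbf v$ and replace a few rows on which it errs by rows that it barely satisfies. This forces the global minimizer close to $\mathbf v$, and in any one instance that can be true for only a few grid points. The cost of the change of measure is bounded by the square root of the quantity being estimated. The resulting inequality closes without a union bound over the grid.

Theorem 3.1 controls the increments of $L$ relative to the gap. For $\alpha\in(0,1/2)$, put $\Lambda:=C_0(1+\log(J/\alpha)/s)$ with $C_0$ sufficiently large.

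**Lemma 3.2.** *Under (A1), the following hold together with probability at least $1-\alpha/2$.*

1. *For all $j<J$ and $\mathbf v\in V_{j+1}$, with $\mathbf u=\Pi_j\mathbf v$,*
$$L(\mathbf u)-L(\mathbf v)\le m(\ell(\mathbf u)-\ell(\mathbf v))+\tfrac1{10}\max\{g(\mathbf v),\Lambda\sigma_{j+1}\}.$$
2. *For all $\mathbf v\in V_J$ and $I\in\mathcal I(\mathbf v)$,*
$$L(\mathbf v)-L(\mathbf x_{\mathbf v,I})\le\tfrac1{10}\max\{g(\mathbf v),\Lambda\sigma_J\}.$$
3. *Every $\mathbf v\in V_J$ with $g(\mathbf v)\le\Lambda\sigma_J$ has $|\mathcal I(\mathbf v)|\le(C\Lambda^2)^s/\alpha$.*

## IV. Multiscale Search

The algorithm is deterministic. Its only parameter is a width $W$.

> **Algorithm 1: Multiscale search**
>
> **Input:** $A\in\mathbb R^{m\times s}$ and an integer $W$. Set $U_1:=V_1$.
>
> **Refinement.** For $j=1,\dots,J$, let $S_j$ consist of $W$ points of $U_j$ with the smallest values of $L$, or all of $U_j$ if it has fewer points. If $j<J$, let $U_{j+1}$ be the set of points of $V_{j+1}$ within distance $\delta_j$ of $S_j$.
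>
> **Completion.** For each $\mathbf v\in S_J$, list the members of $\mathcal I(\mathbf v)$, stopping after $W$ of them. For each listed $I$, solve $A_I\mathbf u=\mathbf 1$ and form the candidate $\mathbf x_{\mathbf v,I}+\tau\mathbf u$. Here $\tau>0$ is small enough that no nonzero entry of $A\mathbf x_{\mathbf v,I}$ changes sign.
>
> **Output:** a candidate with the smallest value of $L$.

### A. Computational complexity analysis

A point of $S_j$ has $2^{O(s)}$ neighbours in $V_{j+1}$, indexed by integer vectors of squared norm at most $4s$. One evaluation of $L$ costs $O(ms)$. Since $\mathcal I(\mathbf v)$ is closed under subsets, it can be listed by adding one index at a time, at a cost of $O(ms^3)$ per member.

For $W\ge J^2$, the total is at most $2^{O(s)}mW^2$ arithmetic operations. On rational input, the bit cost is larger by a factor polynomial in $s$, $\log m$ and the length of an entry.

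### B. Exactness analysis

Let $\hat{\mathbf x}$ be a global minimizer of unit norm. Its *ancestors* are $\mathbf v_J:=\Pi_J\hat{\mathbf x}$ and $\mathbf v_j:=\Pi_j\mathbf v_{j+1}$ for $j<J$.

**Lemma 4.1.** *Suppose that any $s$ rows of $A$ are linearly independent. Then some $I\in\mathcal I(\mathbf v_J)$ satisfies $L(\mathbf x_{\mathbf v_J,I})\le k_*+s$ and gives a candidate that is a global minimizer.*

**Lemma 4.2.** *Under Assumption 2.1, let $W_0:=C^s(J/\alpha)^2$. With probability at least $1-\alpha$, the ancestors of every global minimizer satisfy $|\mathcal I(\mathbf v_J)|\le W_0$ and*
$$\#\{\mathbf v\in V_j:L(\mathbf v)\le L(\mathbf v_j)\}\le W_0\qquad\text{for all }j\le J.$$

**Theorem 4.1.** *Under Assumption 2.1, Algorithm 1 with any $W\ge W_0$ returns an exact global minimizer of $L$ with probability at least $1-\alpha$. For $W=\lceil W_0\rceil$, it uses at most*
$$C^s\,m\,(\alpha^{-1}\log m)^4$$
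*arithmetic operations.*

We now return to a general dimension $n\ge s$.

**Theorem 4.2.** *Consider the Gaussian model with $r<1/2$. Suppose that $\mathbf x^{\rm true}$ has exactly $s$ nonzero entries, each of magnitude at least $b$, and that*
$$m\ge C\,\frac{s\log(en)+\log(1/\alpha)}{b^2\kappa(b)^2},$$
*with $\kappa$ as in Lemma 2.1. Select the $s$ columns of $A$ whose sums are largest in magnitude, and run Algorithm 1 on them with $W=\lceil W_0\rceil$. With probability at least $1-2\alpha$, the output solves (2) exactly among all $s$-sparse vectors in $\mathbb R^n$. The cost is $O(mn)+C^sm(\alpha^{-1}\log m)^4$.*

**Remark 4.1.** Without a condition on $b$, one can run Algorithm 1 on every support, with failure probability $\alpha/\binom ns$ for each. Every restricted problem is again a Gaussian model with at least as much noise, or has pure-noise signs. This solves (2) in $n^{O(s)}m(\alpha^{-1}\log m)^4$ operations for every $m\ge2s$.

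### C. Comparisons with other methods

Table I summarizes the case $n=s$. Its last row is proved in the next section.

**Table I. Exact minimization of $L$.**

| Method | Data | Cost | Proves optimality |
|---|---|---|---|
| Enumeration [10] | arbitrary | $O(m^{s-1}\log m)$ | yes |
| Algorithm 1 | Assumption 2.1 | $2^{O(s)}m\log^4m$ | no |
| Any certifying method | Gaussian model, $\varrho>0$ | $m^{\Omega(s/\log s)}$, under exponential hardness of LWE | yes |

## V. Certifying Global Optimality

Fix rational numbers $\varrho>0$, $r\in[0,1/2]$ and $\theta\in(0,1/4]$. Consider the Gaussian model with $n=s\ge3$ and $\mathbf x^{\rm true}=\mathbf 1/\sqrt s$.

A **certifier** is a possibly randomized algorithm that reads binary digits of $A$ and outputs a number $K$ with two properties:

- $K\le k_*$ on every input;
- $K\ge k_*-m^{1-\theta}$ with probability at least $1/2$ in the Gaussian model.

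The certifier may know the signal and all the parameters. A solver that never reports a wrong optimum, and finishes in time on half of the instances, gives a certifier: output $0$ when it does not finish.

We use the following standard form of LWE in dimension $N$. Let $Q\in[N^3,2N^3]$ be prime, and let $\chi$ be $\mathcal N(0,N)$ rounded to the nearest integer. A secret $\boldsymbol\xi\sim\chi^N$ is drawn once. One must distinguish the samples
$$(\mathbf u,\ y=\langle\mathbf u,\boldsymbol\xi\rangle+e\bmod Q),\qquad\mathbf u\text{ uniform in }\mathbb Z_Q^N,\quad e\sim\chi,$$
from uniform samples. A polynomial-time distinguisher would give polynomial-time quantum algorithms for worst-case lattice problems with polynomial approximation factors [27], [28]. The best known attacks take time $2^{\Theta(N)}$.

**Theorem 5.1.** *Let $N$ be sufficiently large, let $D:=\lceil N/(s-2)\rceil$, and suppose that $m\ge\max\{s^3,N^{64D/\theta}\}$. A certifier with running time $T$ yields an LWE distinguisher in dimension $N$. It uses $m$ samples, runs in time $(T+m)^{O(1)}$, and has advantage at least $1/3$.*

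**Corollary 5.1.**

1. *If LWE has no polynomial-time distinguisher, then there is no polynomial-time certifier for $m=s^a$, for any fixed integer $a\ge3$.*
2. *If LWE requires time $2^{\Omega(N)}$, then every certifier requires time $m^{\Omega(s/\log s)}$ in the range $s^{128/\theta}\le m\le2^s$.*

The second bound matches enumeration up to the factor $\log s$ in the exponent. Under its hypothesis, no certifier runs in time $2^{O(s)}m^{O(1)}$, although Algorithm 1 finds the optimum in that time.

**Remark 5.1.** The reduction also applies to (3). Take $0\le\eta\le m^{-4}$ and $k=\lfloor m\ell(\mathbf x^{\rm true})-2m^{1-\theta}\rfloor$. With high probability, the optimal value of (3) is at least $m^{1-\theta}$. Yet proving that it exceeds $1$ is subject to the same lower bounds.

## VI. Conclusion

On noisy Gaussian data, the number of sign errors can be minimized exactly in time single-exponential in the sparsity and nearly linear in the number of measurements. If LWE is exponentially hard, proving that the answer is optimal costs almost as much as enumeration.

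These results concern computation. They do not say that the exact minimizer estimates the signal better than a surrogate does. Our constants are large, and we report no experiments. Two questions remain open: whether the factor $2^{O(s)}$ is necessary for finding the minimizer, and whether a similar algorithm solves (3) for all $k$ and $\eta$.

## Appendix A. Proofs for Section II

### A. Proof of Lemma 2.1

The relative density of a row is $2r+2(1-2r)\mathbb P(\varepsilon_1>-\langle\mathbf a,\mathbf x^\circ\rangle)$, which gives (A1). The formula for the signs of two correlated Gaussians gives $\ell(\mathbf x)=\psi(t(\mathbf x))$, where
$$\psi(t)=r+\frac{1-2r}\pi\arccos\frac{\cos t}{\sqrt{1+\varrho^2}},\qquad\psi'(t)=\frac{(1-2r)\sin t}{\pi\sqrt{\varrho^2+\sin^2t}}.\tag{5}$$
We have $0\le\psi'\le\kappa$ on $(0,\pi)$, which gives the second inequality in (A2). On $(0,\pi/2]$ we have $\psi'\ge\kappa/5$. Since $\kappa(2t)\le2\kappa(t)$, integration over $[t/4,t/2]$ gives $\psi(t)-\psi(0)\ge t\kappa(t)/80$. ∎

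### B. Proof of Lemma 2.2

1) A homogeneous halfspace contains half of the Gaussian mass of the slab, and this half exceeds $1/3$. A Gaussian row separates $\mathbf u$ and $\mathbf v$ with probability $\angle(\mathbf u,\mathbf v)/\pi$. Now apply (A1).

2) First, $\mathbb P(G)\le2R/\sqrt{2\pi}\le R$. Write $\mathbf x/\|\mathbf x\|=\mathbf v\cos\beta+\mathbf v'\sin\beta$, where $\mathbf v'\perp\mathbf v$ is a unit vector and $\beta\in[R,\pi]$. Consider the event
$$\mathbf a\in G,\qquad-3\le\langle\mathbf a,\mathbf v'\rangle\le-2.$$
On it, $\langle\mathbf a,\mathbf x\rangle\le0$. For $\beta\le\pi/2$ this follows from $R\le2\sin R$, and otherwise both terms are nonpositive.

The Gaussian probability of the event is at least $0.24R\cdot0.021$. On the event, the component of $\mathbf a$ in ${\rm span}(\mathbf v,\mathbf v')$ has norm at most $\sqrt{10}$. The orthogonal component is independent of it, so $\mathbf a$ lies in the slab with conditional Gaussian probability at least $0.9$. Multiplying by $\mu$ proves the last claim, and hence also $\mathbb P(G)\ge c_0R$.

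3) For Gaussian rows, the distance is the norm of the projection of $\mathbf v$ onto a uniformly random $k$-dimensional subspace. By [29, Lemma 2.2], its square is at most $\beta k/s$ with probability at most $(e\beta)^{k/2}$. Take $\beta=\delta^2s/k$. Condition (A1) costs a further factor $2^k$. ∎

## Appendix B. Proofs for Section III

### A. Proof of Lemma 3.1

Let $\mathbb E_1$ denote integration over the first row, and put $w_1:=\mathbb E_1w$. Then $w/w_1-1$ has $\mathbb E_1$-mean zero, and its absolute value is at most $e^{2\gamma}-1\le7\gamma$. Therefore
$$\mathbb E_1[wf(\mathbf a_1)]=w_1\Big(\mathbb Ef+\mathbb E_1\big[(w/w_1-1)(f-1)\big]\Big)\le w_1\big(\mathbb Ef+7\gamma\,\mathbb E|f-1|\big).$$
The function $w_1$ satisfies the same hypothesis in the remaining rows, so we may iterate. For the last claim, any two values of $\mathbb E[w\mid A_I]$ differ by a factor of at most $e^{2\gamma|I|}$. ∎

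### B. Proof of Theorem 3.1

Fix $j$. Let $\mathcal M(\lambda)$ be the expected count in the theorem, and put $M:=\sup_{\lambda\ge1}\mathcal M(\lambda)/\lambda^{2s}$. This is finite because $V_j$ is finite. Since $\mathcal M(t\lambda)\le M\lambda^{2s}\max\{1,t\}^{2s}$,
$$Z_j(\lambda)=\int_0^\infty se^{-st}\mathcal M(t\lambda)\,dt\le M\lambda^{2s}\Big(1+\frac{(2s)!}{s^{2s}}\Big)\le5^sM\lambda^{2s}.\tag{6}$$
It therefore suffices to prove $M\le C^s$.

**a) Parameters.** By the VC inequality, there is a constant $K_1>2/c_0$ with the following property. For any law and any $F\ge K_1s$ independent samples from it, with probability at least $3/4$, every homogeneous halfspace of mass at least $c_0$ contains at least $c_0F/2$ samples.

Put $K_2:=12K_1/\mu$ and $K_3:=K_2/c_0$. Given $\lambda\ge1$, set
$$\Delta:=\lambda\sigma_j,\qquad\gamma:=\frac s\Delta\le1,\qquad q:=\frac{K_2\Delta}m,\qquad R:=K_3\lambda^2\delta_j=\frac{K_3\Delta^2}{ms}.$$
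If $R>1$, then (4) gives $\mathcal M(\lambda)\le|V_j|\le(9\pi K_3\lambda^2)^s$. So assume $R\le1$.

Fix $\mathbf v\in V_j$. Let $G$ be the set in Lemma 2.2(2) for $\mathbf v/\|\mathbf v\|$, and let $E:=\{\mathbf a:\langle\mathbf a,\mathbf v\rangle\le0\}$. Then
$$q/\mathbb P(G)\le q/(c_0R)=\gamma.\tag{7}$$
In particular, $q\le1$.

**b) Perturbation.** Independently replace each row lying in $E$, with probability $q$, by a fresh sample from $\mathbb P(\cdot\mid G)$. Mark the quantities of the new matrix with a prime. The point $\mathbf v$ errs on every removed row and on no new row. Hence, for every $\mathbf x$,
$$L'(\mathbf x)-L'(\mathbf v)\ge L(\mathbf x)-L(\mathbf v)+\#\{\text{new rows }\mathbf a:\langle\mathbf a,\mathbf x\rangle\le0\}.\tag{8}$$
In particular, $g'(\mathbf v)\le g(\mathbf v)$.

Condition on an original matrix with $g(\mathbf v)\le\Delta$ and $L(\mathbf v)\ge\mu m/6$. The number $F$ of new rows is binomial with mean at least $2K_1\Delta\ge16$. By Chebyshev's inequality, $F\ge K_1\Delta\ge K_1s$ with probability at least $3/4$.

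By Lemma 2.2(2), each $\mathbf x$ with $\angle(\mathbf x,\mathbf v)\ge R$ errs on a new row with probability at least $c_0$. Given such an $F$, with probability at least $3/4$, all these $\mathbf x$ err on at least $c_0F/2>\Delta$ new rows. By (8), none of them is then a minimizer.

Let $O_{\mathbf v}$ be the event that all minimizers are within angle $R$ of $\mathbf v$. Chernoff's bound gives $\mathbb P(L(\mathbf v)<\mu m/6)\le e^{-\mu m/24}$. We obtain
$$\mathbb P(g(\mathbf v)\le\Delta)\le2\,\mathbb P'(O_{\mathbf v},\ g(\mathbf v)\le\Delta)+e^{-\mu m/24},\tag{9}$$
where $\mathbb P'$ is the law of the new matrix.

**c) Change of measure.** Under $\mathbb P'$ the rows are i.i.d. Their density with respect to the original row law is
$$f=1-q\,1_E+q\,\ell(\mathbf v)\,1_G/\mathbb P(G).$$
By (7), we have $0\le f\le2$ and
$$\mathbb Ef^2\le1+2q^2/\mathbb P(G)\le1+2q\gamma,\qquad\mathbb E|f^2-1|\le3\,\mathbb E|f-1|\le6q.$$
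Let $w:=e^{-\gamma g(\mathbf v)}$, so that $1\{g(\mathbf v)\le\Delta\}\le e^sw$. Note that $q\gamma=K_2s/m$. Cauchy–Schwarz and Lemma 3.1, applied to $f^2$, give
$$\mathbb P'(O_{\mathbf v},\ g(\mathbf v)\le\Delta)^2\le\mathbb P(O_{\mathbf v})\,e^s\,\mathbb E\Big[w\prod_if(\mathbf a_i)^2\Big]\le e^{(1+44K_2)s}\,\mathbb P(O_{\mathbf v})\,\mathbb Ew.\tag{10}$$

**d) Summation.** In any instance, all $\mathbf v$ for which $O_{\mathbf v}$ holds lie within angle $R$ of one minimizer. So (4) gives $\sum_{\mathbf v}\mathbb P(O_{\mathbf v})\le(9K_3\lambda^2)^s$. Also,
$$|V_j|\,e^{-\mu m/24}\le\big(9\pi(m/s)e^{-\mu m/(24s)}\big)^s\le C^s.$$
Sum (9) over $\mathbf v$, and use (10), Cauchy–Schwarz and (6):
$$\mathcal M(\lambda)\le C^s+C^s\lambda^sZ_j(\lambda)^{1/2}\le C^s(1+\sqrt M)\lambda^{2s}.$$
Together with the case $R>1$, this gives $M\le C^s(1+\sqrt M)$. Hence $M\le4C^{2s}$. ∎

### C. Proof of Lemma 3.2

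1) Write $\sigma:=\sigma_{j+1}$ and $Y(\mathbf a):=1\{\langle\mathbf a,\mathbf u\rangle\le0\}-1\{\langle\mathbf a,\mathbf v\rangle\le0\}$. Then $\mathbb E|Y|\le\delta_j$. If the claim fails at $\mathbf v$, then for some $\lambda\in\{\Lambda,2\Lambda,4\Lambda,\dots\}$,
$$g(\mathbf v)\le\lambda\sigma\qquad\text{and}\qquad\sum_i\big(Y(\mathbf a_i)-\mathbb EY\big)>\lambda\sigma/20.\tag{11}$$

Take $\beta:=s/\sigma\le1$, $\gamma:=\beta/\lambda$, $w:=e^{-\gamma g(\mathbf v)}$ and $f:=e^{\beta Y}$. Then
$$\mathbb Ef+7\gamma\,\mathbb E|f-1|\le1+\beta\,\mathbb EY+15\beta^2\delta_j=1+\beta\,\mathbb EY+30s/m.$$
By Markov's inequality and Lemma 3.1, the event (11) has probability at most $e^{31s-\lambda s/20}\,\mathbb Ew$. By Theorem 3.1, the sum over $\mathbf v$ is at most $(C\lambda^2)^se^{-\lambda s/20}\le e^{-\lambda s/40}$, provided $C_0$ is large. The sum over $\lambda$ and $j$ is at most $2Je^{-\Lambda s/40}\le\alpha/6$.

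2) Fix $\mathbf v\in V_J$. Use Lemma 2.2(3) together with $\|\mathbf v\|\ge3/4$, $\binom mk\le(em/k)^k$ and $m\delta_J<2s$. This gives
$$\sum_I\mathbb P(I\in\mathcal I(\mathbf v))\le1+\sum_{k=1}^{s-1}\big(18(s/k)^{3/2}\big)^k\le C^s,\tag{12}$$
where the last step uses $(s/k)^k\le e^s$.

Condition on $A_I$ with $I\in\mathcal I(\mathbf v)$. This fixes $\mathbf x_{\mathbf v,I}$, and $\angle(\mathbf v,\mathbf x_{\mathbf v,I})\le2\delta_J$. Let $Y(\mathbf a)$ indicate that exactly one of these two vectors errs on $\mathbf a$. The rows in $I$ are errors for $\mathbf x_{\mathbf v,I}$, so
$$L(\mathbf v)-L(\mathbf x_{\mathbf v,I})\le\sum_{i\notin I}Y(\mathbf a_i).$$

A failure implies that, for some $\lambda$ as above, $g(\mathbf v)\le\lambda\sigma_J$ and this sum exceeds $\lambda s/20$. Apply Lemma 3.1 to the rows outside $I$, with $\gamma:=s/(\lambda\sigma_J)$, $w:=e^{-\gamma g(\mathbf v)}$ and $f:=e^Y$. Here $\mathbb Ef+7\gamma\mathbb E|f-1|\le1+32\delta_J\le1+64s/m$. The conditional probability of this failure is therefore at most
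$$e^{65s-\lambda s/20}\,\mathbb E[w\mid A_I]\le e^{67s-\lambda s/20}\,\mathbb Ew.$$
Sum over $I$ using (12), and then over $\mathbf v$ and $\lambda$ as in part 1. The total is at most $\alpha/6$.

3) Take $w$ as in part 2 with $\lambda=\Lambda$. By (12) and the last claim of Lemma 3.1,
$$\mathbb E\sum_{\mathbf v\in V_J}1\{g(\mathbf v)\le\Lambda\sigma_J\}\,|\mathcal I(\mathbf v)|\le e^{3s}C^sZ_J(\Lambda)\le(C\Lambda^2)^s.$$
Markov's inequality, with a larger $C$, bounds the failure probability by $\alpha/6$. ∎

## Appendix C. Proofs for Section IV

### A. Proof of Lemma 4.1

Let $P:=\{i:\langle\mathbf a_i,\hat{\mathbf x}\rangle>0\}$, so that $|P|=m-k_*$. Let $\tilde{\mathbf x}$ be the point of the cone $\{\mathbf x:A_P\mathbf x\ge0\}$ nearest to $\mathbf v_J$. The cone contains $\hat{\mathbf x}$. Hence $\|\tilde{\mathbf x}-\mathbf v_J\|\le\delta_J/2$, and so $\tilde{\mathbf x}\ne0$.

Put $I:=\{i\in P:\langle\mathbf a_i,\tilde{\mathbf x}\rangle=0\}$. Linear independence gives $|I|<s$. A neighbourhood of $\tilde{\mathbf x}$ in $\ker A_I$ lies in the cone, so $\tilde{\mathbf x}=\mathbf x_{\mathbf v_J,I}$ and $I\in\mathcal I(\mathbf v_J)$.

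This point strictly satisfies the rows in $P\setminus I$, so $L(\tilde{\mathbf x})\le k_*+s$. Its candidate strictly satisfies all rows in $P$, and is therefore optimal. ∎

### B. Proof of Lemma 4.2

**a) A lower bound on gaps.** With probability at least $1-\alpha/4$, for all $j$ and all $\mathbf v\in V_j$ with $t(\mathbf v)\ge\delta_j$,
$$g(\mathbf v)\ge L(\mathbf v)-L(\mathbf x^\circ)\ge\frac{m\,t(\mathbf v)\,\kappa(t(\mathbf v))}B-\Lambda\sigma_j\frac{t(\mathbf v)}{\delta_j}.\tag{13}$$
Indeed, $L(\mathbf v)-L(\mathbf x^\circ)$ is a sum of i.i.d. variables in $\{0,\pm1\}$, each nonzero with probability at most $t(\mathbf v)$. By (A2) and an exponential moment with parameter $s/\sigma_j\le1$, the bound fails at $\mathbf v$ with probability at most $\exp(-(\Lambda-1)s\,t(\mathbf v)/\delta_j)$. By (4), the total failure probability is at most
$$J\sum_{i\ge1}(18i)^se^{-(\Lambda-1)si}\le\alpha/4.$$
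From now on, assume (13) and the conclusions of Lemma 3.2. The hypothesis of Lemma 4.1 holds almost surely.

**b) Gaps of the ancestors.** Lemmas 4.1 and 3.2(2) give $g(\mathbf v_J)\le s+\frac1{10}\max\{g(\mathbf v_J),\Lambda\sigma_J\}$. Hence $g(\mathbf v_J)\le\Lambda\sigma_J$, and Lemma 3.2(3) bounds $|\mathcal I(\mathbf v_J)|$.

Let $t:=t(\hat{\mathbf x})$ and $e_j:=\Lambda\sigma_j+Bm\delta_j\kappa(t+2\delta_j)$. We have $\angle(\mathbf v_j,\hat{\mathbf x})\le2\delta_j$. So Lemma 3.2(1) and (A2) give $g(\mathbf v_j)\le1.1\,g(\mathbf v_{j+1})+e_j$. Since $e_{j+1}\le e_j/\sqrt2$, downward induction yields
$$g(\mathbf v_j)\le5e_j.\tag{14}$$

**c) Removing $t$.** We claim that
$$g(\mathbf v_j)\le C_1\big(\Lambda\sigma_j+m\delta_j\kappa(\delta_j)\big).\tag{15}$$
Put $K:=12B^4$. If $t\le K\delta_j$, the claim follows from (14) and the doubling property of $\kappa$.

Otherwise, choose $i\le j$ with $K\delta_i<t\le2K\delta_i$. This is possible because $t\le\pi\le2K\delta_1$. Then $\delta_i\le t/2\le t(\mathbf v_i)\le2t$. Apply (13) and (14) at level $i$, using $\kappa(t/2)\ge\kappa(2t)/B^2$:
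$$6Bm\delta_i\kappa(2t)-4K\Lambda\sigma_i\le g(\mathbf v_i)\le5\Lambda\sigma_i+5Bm\delta_i\kappa(2t).$$
Thus $m\delta_i\kappa(2t)\le C\Lambda\sigma_i$. The same holds at level $j$, because $\delta_j/\sigma_j\le\delta_i/\sigma_i$. Since $t+2\delta_j\le2t$, inequality (14) now gives (15).

**d) Counting.** Put $C_2:=C_1(1+2B)$. By Theorem 3.1 and Markov's inequality, with probability at least $1-\alpha/4$, every $V_j$ has at most $(C\Lambda^2)^sJ/\alpha$ points with gap at most $C_2\Lambda\sigma_j$. There are two cases.

- Suppose $m\delta_j\kappa(\delta_j)\le2B\Lambda\sigma_j$. Then (15) gives $g(\mathbf v_j)\le C_2\Lambda\sigma_j$, so the preceding count applies.
- Suppose $m\delta_j\kappa(\delta_j)>2B\Lambda\sigma_j$. Then $g(\mathbf v_j)\le2C_1m\delta_j\kappa(\delta_j)$. For $t(\mathbf v)\ge\delta_j$, inequality (13) gives $g(\mathbf v)\ge m\,t(\mathbf v)\kappa(\delta_j)/(2B)$. So $g(\mathbf v)\le g(\mathbf v_j)$ forces $t(\mathbf v)\le C\delta_j$. By (4), at most $C^s$ points qualify.

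Finally, $(1+x)^2\le2e^x$ for $x\ge0$ gives $\Lambda^{2s}\le C^sJ/\alpha$. All the counts are therefore at most $C^s(J/\alpha)^2$. ∎

### C. Proof of Theorem 4.1

Work on the event of Lemma 4.2. We have $\mathbf v_1\in U_1$. If $\mathbf v_j\in U_j$, then $\mathbf v_j\in S_j$ however ties are broken, and hence $\mathbf v_{j+1}\in U_{j+1}$ when $j<J$. So $\mathbf v_J\in S_J$, and all of $\mathcal I(\mathbf v_J)$ is listed. Lemma 4.1 shows that the output is optimal. Section IV-A gives the cost. ∎

### D. Proof of Theorem 4.2

Let $T$ be the true support. The entries of a row are sub-Gaussian with an absolute constant, and
$$\mathbb E\mathbf a=(1-2r)\sqrt{\frac{2}{\pi(1+\varrho^2)}}\;\mathbf x^{\rm true}.$$
On $T$ these means have magnitude at least $b\kappa(b)/2$, and off $T$ they vanish. A union bound shows that the selected columns are exactly $T$ with probability at least $1-\alpha/2$.

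An $s$-sparse vector that is not supported in $T$ vanishes on some index of $T$. Its angle with $\mathbf x^{\rm true}$ is then at least $b$. By (5), which holds in any dimension, its excess risk is at least $b\kappa(b)/80$. By the VC inequality, with probability at least $1-\alpha/2$, all such vectors have a larger value of $L$ than $\mathbf x^{\rm true}$. Every solution of (2) is then supported in $T$.

It remains to apply Theorem 4.1 to the columns indexed by the deterministic set $T$. ∎

## Appendix D. Proofs for Section V

### A. Proof of Theorem 5.1

Here $o(1)$ refers to $N\to\infty$. Use an orthonormal basis whose first vector is $\mathbf x^{\rm true}$. Put
$$M:=\lceil\log m\rceil,\qquad h:=\frac1{40\pi MQ^D},\qquad\ell_*:=\ell(\mathbf x^{\rm true}),\qquad p(t):=r+(1-2r)\,\mathbb P(\varepsilon_1>-t).$$
Since $Q^{8D}\le N^{32D}\le m^{\theta/2}$, we have $h^8\ge3m^{-\theta}$ for large $N$.

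**a) Construction.** Convert each input sample $(\mathbf u,y)$ into a row as follows.

1. Pad $\mathbf u$ with uniform digits to length $(s-2)D$, and regard $\boldsymbol\xi$ as padded with zeros. Split both into $s-2$ blocks of length $D$.
2. For block $i$, with digits $u_{il}\in\{0,\dots,Q-1\}$, put $\omega_i:=\sum_{l=1}^Du_{il}Q^{-l}+U_iQ^{-D}$. Here $U_i$ is uniform on $[0,1)$, so $\omega_i$ is also uniform on $[0,1)$.
3. Draw $\zeta_i$ from $\mathcal N(0,1)$ conditioned on $M\zeta_i\equiv\omega_i\pmod1$. Draw independent $t_1,t_2\sim\mathcal N(0,1)$, and set $\boldsymbol\phi:=(t_1,t_2,\boldsymbol\zeta)$.
4. Let $\mathcal R:=\{|t_1|\le h^5,\ 1\le t_2\le1+h/2\}$. Set $c=1$ with probability $p(t_1)+\frac14\,1_{\mathcal R}\sin(2\pi y/Q)$, and $c=-1$ otherwise. Output $\mathbf a:=c\boldsymbol\phi$.

Step 4 is valid because $p(t_1)\in[1/4,3/4]$ on $\mathcal R$ for large $N$.

By its Fourier series, the density of $\mathcal N(0,M^2)$ modulo $1$ is within $3e^{-2\pi^2M^2}$ of $1$. At a total variation cost of $o(1)$ over all $m$ rows, we may therefore assume that $\boldsymbol\zeta$ is exactly standard Gaussian. The digits $\mathbf u$ are functions of $\boldsymbol\zeta$, and the law of $y$ given $\mathbf u$ is unchanged.

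The certifier reads at most $T$ digits of any entry. These can be sampled, with a further total variation error $o(1)$, in time $(T+m)^{O(1)}$. We run the certifier and answer "uniform" exactly when
$$K\ge m\ell_*-2m^{1-\theta}.\tag{16}$$

**b) Uniform samples.** The sine term has mean zero and is independent of $\boldsymbol\phi$. The rows thus follow the Gaussian model. Since $\sqrt{ms}\le m^{2/3}$, the VC inequality gives $k_*\ge m\ell_*-m^{1-\theta}$ with probability $1-o(1)$. So (16) holds with probability at least $1/2-o(1)$.

**c) LWE samples contain a periodic signal.** With probability $1-o(1)$, we have $\boldsymbol\xi\ne0$ and $\|\boldsymbol\xi\|_\infty\le N$. Fix such a secret, and define the integer vector $\mathbf w$ by $w_i:=\sum_l\xi_{il}Q^{l-1}$. Then $1\le\|\mathbf w\|\le Q^D$. Put
$$z:=\frac{\langle\mathbf w,\boldsymbol\zeta\rangle}{\|\mathbf w\|}\sim\mathcal N(0,1),\qquad\Omega:=2\pi M\|\mathbf w\|\in\Big[2\pi M,\ \frac1{20h}\Big].$$

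Modulo $1$, the number $Q^{l-1}\omega_i$ is within $1/Q$ of $u_{il}/Q$. Hence, modulo $1$, $M\langle\mathbf w,\boldsymbol\zeta\rangle$ is within $\|\boldsymbol\xi\|_1/Q\le1/N$ of $\langle\mathbf u,\boldsymbol\xi\rangle/Q$. Also $\mathbb E|e|/Q\le1/N$. So $F(\boldsymbol\zeta):=\mathbb E[\sin(2\pi y/Q)\mid\boldsymbol\zeta]$ satisfies
$$|F(\boldsymbol\zeta)-\sin\Omega z|\le4\pi/N\le1/10.$$

Let $H(u):=\mathbb E[F(\boldsymbol\zeta)\,{\rm sgn}(z-u)]$, which is $1$-Lipschitz. Let $\varphi(z):=(1-|z|)_+\sin\Omega z$. Since $\varphi(z)=\frac12\int\varphi'(u)\,{\rm sgn}(z-u)\,du$,
$$\frac12\int_{-1}^1\varphi'(u)H(u)\,du=\mathbb E[F(\boldsymbol\zeta)\varphi(z)]\ge\mathbb E\big[(1-|z|)_+(\sin^2\Omega z-0.1)\big]\ge0.1.$$
The last step holds for large $\Omega$, because the expectation tends to $0.4\,\mathbb E(1-|z|)_+>0.14$.

As $\int|\varphi'|\le2\Omega$, some $u_0\in[-1,1]$ has $|H(u_0)|\ge1/(10\Omega)\ge2h$. With $\varsigma:={\rm sgn}\,H(u_0)$, we obtain
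$$\varsigma H(u)\ge h\qquad\text{whenever }|u-u_0|\le h.\tag{17}$$

**d) A better halfspace.** Let $\tau:=2h^4$ and $\mathbf x:=(1,\ -\varsigma\tau u_0,\ \varsigma\tau\mathbf w/\|\mathbf w\|)$. Then
$$\langle\boldsymbol\phi,\mathbf x\rangle=\varsigma\tau(z-u),\qquad u:=u_0t_2-\varsigma t_1/\tau.$$
On $\mathcal R$ we have $|u-u_0|\le h$. Also $\angle(\mathbf x,\mathbf x^{\rm true})\le\sqrt2\,\tau$, so (5) gives $\ell(\mathbf x)\le\ell_*+4h^8/(\pi\varrho)$.

By (17), the probability that $\mathbf x$ errs on a constructed row is
$$\ell(\mathbf x)-\tfrac14\,\mathbb E\big[1_{\mathcal R}F(\boldsymbol\zeta)\,{\rm sgn}\langle\boldsymbol\phi,\mathbf x\rangle\big]\le\ell_*+\frac{4h^8}{\pi\varrho}-\frac h4\,\mathbb P(\mathcal R)\le\ell_*-h^8.$$
The last step uses $\mathbb P(\mathcal R)\ge h^6/20$ and holds for large $N$.

Given the secret, the rows are independent. Since $h^8\ge3m^{-\theta}$, Chebyshev's inequality gives $L(\mathbf x)<m\ell_*-2m^{1-\theta}$ with probability $1-o(1)$. The certifier always has $K\le k_*\le L(\mathbf x)$, so (16) holds with probability $o(1)$. The advantage is at least $1/2-o(1)\ge1/3$. ∎

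### B. Proofs of Corollary 5.1 and Remark 5.1

For part 1, given $N$, take $s:=N^{\lceil64/\theta\rceil}$. Then $D=1$, and $m=s^a$ is polynomial in $N$ and satisfies the hypothesis of Theorem 5.1.

For part 2, take $D:=\lfloor\theta\log m/(128\log s)\rfloor\ge1$ and $N:=(s-2)D\le s^2$. Then $N^{64D/\theta}\le m$. Theorem 5.1 gives $(T+m)^{O(1)}\ge2^{\Omega(N)}=m^{\Omega(s/\log s)}$, which proves the claim for large $s$.

For Remark 5.1, every feasible point of (3) has at least $k_*-k$ indices with $\langle\mathbf a_i,\mathbf x\rangle\le0$ and $y_i\le0$. Each contributes at least $1$ to the objective. For uniform samples, the optimal value is therefore at least $m^{1-\theta}$ with probability $1-o(1)$.

For LWE samples, rescale the vector $\mathbf x$ of step d) to have norm $m^2$. With probability $1-o(1)$, we have $L(\mathbf x)\le k$ and $|\langle\mathbf a_i,\mathbf x\rangle|\ge1$ for all $i$. Then $(\mathbf x,\mathbf 1-A\mathbf x)$ is feasible for (3), with value $\eta m^4\le1$. A sound proof that the value exceeds $1$ thus distinguishes the two cases. ∎
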